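# Training a Hard-Margin Linear SVM to High Accuracy in Õ(√d) Sweeps of a Strongly Connected Network by Exchanging Õ(d) Training Vectors

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study support vector machine (SVM) training on a synchronous strongly connected network (SCN) in which the only messages are training vectors. The data are placed arbitrarily, the sites know bounds on the diameter $D$ and the sample size $N$, and local computation is not counted. A sweep is $D$ rounds. For vectors in the unit ball of $\mathbb R^d$, we find a hyperplane with margin within $\varepsilon$ of the maximum in $\tilde O(\sqrt d)$ sweeps. With high probability each link carries $\tilde O(d)$ vectors. The hidden factors are polylogarithmic in $N$, $d$ and $1/\varepsilon$. Thus the iteration count of interior point methods and the traffic of cutting plane methods are attained together. For the soft-margin SVM with a bounded kernel, fixed regularization and fixed relative accuracy, the same forwarding rule takes $\tilde O(N_{SV}^{1/3})$ sweeps and, with high probability, $\tilde O(N_{SV})$ vectors per link, where $N_{SV}$ is the number of support vectors. On every SCN, this cube root is optimal among protocols with polynomial communication. As a by-product, two parties can find a maximum matching in an $n$-vertex bipartite graph with a randomized protocol of $\tilde O(n)$ bits and $\tilde O(\sqrt n)$ rounds.

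**Index Terms**—Convergence rate, cutting planes, distributed learning, Steiner point, strongly connected networks, support vector machine.

## I. INTRODUCTION

When training data cannot be gathered in one place, the sites that hold them must compute the classifier. Two costs then matter: how often the sites wait for one another, and how much they send.

The SVM suggests an economical message, since its solution is determined by its support vectors (SVs). The cascade SVM [2] passes SVs through a tree. Lu, Roychowdhury and Vandenberghe [1] extended the exchange to arbitrary SCNs and proved finite convergence; see also [3]. They gave no rate. Their experiments suggested that traffic follows the number of SVs, and that speed is paid for with data accumulation. This leaves open whether an exchange of training vectors can be provably fast and provably light at once.

For a hyperplane of high accuracy in dimension $d$, the known vector exchanges are slow. Protocols based on Clarkson's algorithm [4]–[6] are exact, but their bounds are of order $d$ iterations and at least $d^2$ vectors. Cutting plane protocols [6], [7] send only $\tilde O(d)$ vectors, but do so one iteration at a time.

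Interior point methods, on the other hand, need only $\tilde O(\sqrt d)$ iterations [8]. Their distributed versions [9] send dense aggregates in every iteration, even when the data are sparse.

With kernels, the distributed Frank–Wolfe method [10] gains one SV per iteration. Ball acceleration [11]–[13] solves the hard-margin problem to additive error $\varepsilon$ in $\tilde O(\varepsilon^{-2/3})$ iterations.

In this paper we keep the messages of [1] and change the rule that selects them. We assume synchronous rounds, known bounds on $D$ and $N$, and feature vectors of norm at most one. The network and the placement are arbitrary. The sweep bounds always hold, and the traffic bounds hold with high probability.

1. A margin within $\varepsilon$ of the maximum is reached in $\tilde O(\sqrt d)$ sweeps with $\tilde O(d)$ vectors per link, with polylogarithmic dependence on $1/\varepsilon$. This follows from the same bound for linear inequalities (Theorem 1 and Corollary 1).
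2. With soft-margin parameter $\gamma$ and any kernel, relative error $\varepsilon$ is reached in $\tilde O(1+(\gamma N_{SV}/\varepsilon^2)^{1/3})$ sweeps with $\tilde O(N_{SV}(\gamma/\varepsilon^2+1/\varepsilon))$ vectors per link (Theorem 2).
3. For $\gamma=1$ and approximation factor two, protocols with polynomial communication need $\Omega(DN_{SV}^{1/3})$ rounds in the worst case on every SCN (Theorem 3).

The forwarding rule ensures that each vector objects to only about $\log N$ of the successive solutions. If these solutions move slowly, their average satisfies every vector. Our main technical step is a cutting plane method whose center moves a total distance $\tilde O(d)$ in a local norm that only increases.

Several ingredients are borrowed. Doubling the weight of a violated constraint is Clarkson's idea [4], also used in [14]. The traffic analysis is a compression argument [15]. Averaging iterates with rare violations resembles width reduction [16]. That a Steiner point moves little in nested convex bodies is due to Bubeck *et al.* [17], and Lemma 2 is a Gaussian form of their estimate. Rank-one rescaling is familiar from the rescaled perceptron [18]. To our knowledge, the rescaled Steiner point and the resulting bounds are new.

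Section II presents the algorithm and Section III proves its convergence. Section IV treats implementation and the lower bound. Section V compares the bounds with earlier ones, and Section VI concludes.

## II. DISTRIBUTED SUPPORT VECTOR MACHINE

### A. Problem

There are $L\ge2$ sites in a directed network in which every site can reach every other along at most $D$ links. They hold $N\ge2$ training vectors, each with an identifier. The sites know $N$ and $D$. Upper bounds suffice, and then replace $N$ and $D$ in our upper estimates. Put $\kappa=\lceil\log_2N\rceil$.

*Definition 1:* A *sweep* consists of $D$ synchronous rounds. At its start, sites *release* some of their own vectors. Each site forwards every released vector once on each outgoing link.

At the end of a sweep, all sites know all released vectors. The number of releases bounds both the traffic on any link and the number of foreign vectors at any site. We do not limit the message size in a round.

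### B. Support Vector Machine

Let $z_i$ be the $i$th feature vector multiplied by its label, with $\|z_i\|\le1$. As in [1], the bias is absorbed in the features. For $z_i\in\mathbb R^d$, the hard-margin problem is

$$\mu^*=\max_{\|w\|\le1}\ \min_i\ \langle z_i,w\rangle. \tag{1}$$

For the soft margin, the $z_i$ may lie in any Hilbert space. Write $v_i(w)=1-\langle z_i,w\rangle$. For a set $C$ of indices, put

$$P_C(w)=\tfrac12\|w\|^2+\gamma\sum_{i\in C}v_i(w)_+,\qquad F(C)=\min_wP_C(w). \tag{2}$$

Let $P$ and $F^*$ refer to the whole training set. Let $N_{SV}$ be the smallest support size of an optimal dual solution $\alpha$. Since $0\le\alpha_i\le\gamma$, duality gives $F^*\le\sum_i\alpha_i\le\gamma N_{SV}$.

We reduce (1) to the following *feasibility problem*. All sites know $\rho\in(0,1/2]$ and a nonempty compact convex subset $K_0$ of the unit ball of $\mathbb R^d$. The distributed vectors are constraints $\langle a_i,x\rangle\le b_i$ with $\|a_i\|\le1$. The sites must find either

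- a point $x\in K_0$ with $\langle a_i,x\rangle\le b_i+2\rho$ for all $i$, or
- a set of released constraints with no common solution in $K_0$.

### C. Local Solvers

A *solver* is a deterministic procedure whose state *flags* some of the vectors. An *update* takes one flagged vector and either changes the state or halts. The state is a function of the list of updates made so far.

*Linear solver:* For a nonempty compact convex set $K$ and a positive definite matrix $\Sigma$, let $g\sim\mathcal N(0,\Sigma)$ and define

$$h_K(y)=\max_{x\in K}\langle y,x\rangle,\qquad W=\mathbb E\,h_K(g),\qquad s=\mathbb E\,\nabla h_K(g).$$

Here $W\ge0$ is a Gaussian width. Almost surely $\nabla h_K(g)$ is the point of $K$ that maximizes $\langle g,\cdot\rangle$. Hence $s$, the Steiner point, lies in $K$. We use the dual pair of norms

$$\|x\|_\Sigma=(x^T\Sigma x)^{1/2},\qquad \sigma(a)=(a^T\Sigma^{-1}a)^{1/2},$$

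and the constants

$$J=\ln(2/\rho),\qquad \lambda=2\sqrt{\ln(100dJ)}.$$

The state is $(K,\Sigma,p)$, with $K=K_0$ and $\Sigma=I$ initially. The *center* $p$ is a point of $K$ with $\|p-s\|_\Sigma\le1/8$, chosen by a rule common to all sites. One may take $p=s$. The *slack* of constraint $i$ is

$$e_i=b_i+\rho-\langle a_i,p\rangle,$$

and $i$ is flagged if $e_i<\sigma(a_i)$. An update with $i$ has two steps.

1. *Cut.* Replace $K$ by $K\cap\{x:\langle a_i,x\rangle\le b_i\}$. Halt if this set is empty. Otherwise recompute $p$.
2. *Dilation.* If now $e_i<2\sigma(a_i)$, put $u=a_i/\sigma(a_i)$, replace $\Sigma$ by $\Sigma+\lambda^{-2}uu^T$, and recompute $p$.

*Kernel solver:* Fix a tolerance $\tau>0$. The state is a set $C$, initially empty, together with the minimizer $w$ of $P_C$. Vector $i$ is flagged if $i\notin C$ and $v_i(w)>\tau$. An update adds $i$ to $C$ and solves the SVM again.

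### D. Algorithm

*Initialization:* Every site starts a copy of the solver. Every vector has a counter equal to zero.

*Iteration $t=1,2,\dots$:* Call the current state *state $t$*.

1. Each site examines its own vectors. If one is flagged by state $t$, the site increases its counter by one. If the new value is $c$, the site releases the vector with probability $\min\{1,2^c/N\}$, using a fresh coin.
2. The sites perform a sweep.
3. While some vector released in this or an earlier iteration is flagged, each site updates its solver with the flagged released vector of least identifier.

Only released vectors enter the solver, so all copies agree. The algorithm ends if the solver halts. Otherwise it ends as specified in Theorems 1 and 2, and outputs an average of earlier solutions. No weights, counters or classifiers are transmitted.

## III. PROOF OF CONVERGENCE

*Lemma 1—Few Flags and Few Releases:* Suppose that the solver admits at most $M$ updates. Suppose also that the algorithm ends within $T$ iterations, at a time determined by its states. Then each vector is flagged by at most $\kappa$ of the states at which iterations begin. With probability at least $1-\eta$, the number $R$ of releases satisfies

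$$R\le3M\ln(NT+1)+3\ln(e/\eta).$$

*Proof:* By step 3, state $t$ flags no vector released before iteration $t$. The $\kappa$th flag forces a release. This proves the first claim.

Toss all coins in advance. Let $\theta_i\ge1$ be the first counter value at which the coin of vector $i$ succeeds. These variables are independent. Since successive release probabilities at most double,

$$\Pr(\theta_i=1)\le2/N,\qquad \Pr(\theta_i=c)\le2\Pr(\theta_i=c-1)\quad(c\ge2).$$

A *history* is a list of at most $M$ updates, each marked with its iteration. There are at most $(NT+1)^M$ histories. A history determines the states, and hence the number $c_i$ of iterations in which $i$ is flagged. For a fixed history, put

$$Y_i=\mathbf 1[\theta_i>c_i]+\tfrac32\,\mathbf 1[\theta_i=c_i].$$

Then

$$\mathbb EY_i=1-\Pr(\theta_i<c_i)+\tfrac12\Pr(\theta_i=c_i)\le1+1/N,$$

so $\mathbb E\prod_iY_i\le e$.

For the history that actually occurs, $c_i\le\theta_i$ for all $i$, with equality exactly when $i$ is released. Its product is therefore $(3/2)^R$. Summing over histories gives $\mathbb E(3/2)^R\le e(NT+1)^M$. Markov's inequality finishes the proof. ∎

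We turn to the linear solver. Let $\xi$ denote a standard normal variable and $\varphi$ its density. If $\sigma(u)=1$, then

$$g=g_\perp+\xi u,\qquad \xi=u^T\Sigma^{-1}g, \tag{3}$$

with $g_\perp$ independent of $\xi$.

*Lemma 2—Mean Gradient:* Let $\psi\ge0$ be a Lipschitz function on $\mathbb R^d$ with $\|\nabla\psi\|_\Sigma\le\Lambda$ almost everywhere. Then

$$\|\mathbb E\nabla\psi(g)\|_\Sigma\le\lambda\,\mathbb E\psi(g)+\Lambda e^{-\lambda^2/2}.$$

*Proof:* Fix $u$ with $\sigma(u)=1$, and put $f(t)=\mathbb E\psi(g_\perp+tu)$. This function is nonnegative and $\Lambda$-Lipschitz. Gaussian integration by parts gives

$$\langle u,\mathbb E\nabla\psi(g)\rangle=\mathbb Ef'(\xi)=\lambda\,\mathbb Ef(\xi)+\mathbb E[(\xi-\lambda)f(\xi)].$$

Pair the points $\lambda+x$ and $\lambda-x$ for $x\ge0$. Since $f\ge0$ and $\varphi(\lambda-x)\ge\varphi(\lambda+x)$, the last term is at most

$$\int_0^\infty x\,[f(\lambda+x)-f(\lambda-x)]\,\varphi(\lambda+x)\,dx\le2\Lambda e^{-\lambda^2/2}\int_0^\infty x^2\varphi(x)\,dx=\Lambda e^{-\lambda^2/2}.$$

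Now maximize over $u$. ∎

From here on, the length of a step is measured in the norm $\|\cdot\|_\Sigma$ in force just before that step.

*Lemma 3—One Step:* Suppose that $W\le17dJ\lambda$ just before a step.

a) A cut that leaves $K$ nonempty lowers $W$ by some $\Delta\ge0$, and moves $s$ by at most $\lambda\Delta+1/2$.

b) A dilation raises $W$ by at most $2/\lambda$, and moves $s$ by at most $5/2$.

*Proof:* For $x,x'\in K$,

$$W\ge\mathbb E\max\{\langle g,x\rangle,\langle g,x'\rangle\}=\|x-x'\|_\Sigma/\sqrt{2\pi}.$$

So $K$ has diameter at most $\Lambda=43dJ\lambda$ in this norm. We have $e^{\lambda^2/2}=(100dJ)^2$ and $4\le\lambda\le20dJ$. Hence

$$\Lambda e^{-\lambda^2/2}\le1/2. \tag{4}$$

For a cut from $K$ to $K'$, take $\psi=h_K-h_{K'}\ge0$. Its gradient is a difference of two points of $K$, and its mean is $\Delta$. Lemma 2 gives a).

For a dilation, take

$$\psi(y)=\mathbb E\,h_K(y+\xi'u/\lambda)-h_K(y),$$

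where $\xi'$ is a new standard normal variable. Jensen's inequality gives $\psi\ge0$, and again $\nabla\psi$ is a difference of two points of $K$. The vector $g+\xi'u/\lambda$ has the new covariance. Therefore $\mathbb E\psi(g)$ is the increase of $W$, and $\mathbb E\nabla\psi(g)$ is the change of $s$. By Lemma 2 and (4), it remains to prove $\mathbb E\psi(g)\le2/\lambda$.

Using (3), define the convex function $f(t)=\mathbb Eh_K(g_\perp+tu)$, and put $G=h_K(u)-f'$. Then $0\le G\le\Lambda$. The preceding cut made constraint $i$ valid on $K$, and the dilation is applied only if $e_i<2\sigma(a_i)$. Consequently

$$\mathbb EG(\xi)=h_K(u)-\langle u,s\rangle\le\frac{b_i-\langle a_i,p\rangle}{\sigma(a_i)}+\frac18\le\frac{17}8. \tag{5}$$

With $c_0=\sqrt{1+\lambda^{-2}}$,

$$\mathbb E\psi(g)=\mathbb Ef(c_0\xi)-\mathbb Ef(\xi)=\int_1^{c_0}\mathbb E[-\xi G(c\xi)]\,dc.$$

For $1\le c\le c_0$ and $|t|\le\lambda$, we have $\varphi(t/c)\le\sqrt e\,\varphi(t)$. Splitting the integral at $-\lambda$ and using (4) and (5), we get

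$$\mathbb E[-\xi G(c\xi)]\le\int_{-\infty}^0\frac{|t|}{c^2}\,G(t)\,\varphi(t/c)\,dt\le\frac{17}8\sqrt e\,\lambda+\Lambda\varphi(\lambda/c)\le\frac{17}8\sqrt e\,\lambda+\frac12\le4\lambda.$$

Since $c_0-1\le1/(2\lambda^2)$, this proves b). ∎

*Proposition 1:* Put $M=\lceil100dJ\lambda^2\rceil$. Along any sequence of updates, the linear solver makes at most $M$ updates, and the step lengths of $p$ sum to at most $M$.

*Proof:* Write $U=dJ\lambda^2$.

We first count dilations. At a dilation, $p\in K$ gives $\rho\le e_i<2\sigma(a_i)$, so $\|u\|\le2/\rho=e^J$. Each dilation multiplies $\det\Sigma$ by $1+\lambda^{-2}$. After $m$ dilations,

$$(1+\lambda^{-2})^m=\det\Sigma\le(\operatorname{tr}\Sigma/d)^d\le(1+e^{2J}x)^d,\qquad x=\frac m{d\lambda^2}.$$

Taking logarithms gives $x/2\le2J+\ln(1+x)$. If $x>8J$, then $x>11$ and $\ln(1+x)\le x/4$, a contradiction. So there are at most $8U$ dilations.

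Initially $W\le\sqrt d$. By induction and Lemma 3,

$$W\le\sqrt d+16U/\lambda\le17dJ\lambda$$

at all times. Since $W\ge0$, the decreases $\Delta$ caused by cuts sum to at most $17U/\lambda$.

Consider an update that neither halts nor dilates. Its cut raises $e_i$ by more than $\sigma(a_i)$. Thus $p$ moves by more than $1$, and $s$ by more than $3/4$. Lemma 3 gives $\lambda\Delta>1/4$, so there are at most $68U$ such updates. In all there are at most $76U$ nonhalting updates, and at most one halting update.

By Lemma 3, the step lengths of $s$ sum to at most $17U+38U+20U=75U$. In each of the at most $84U$ steps, $p$ moves at most $1/4$ farther than $s$. Its total is at most $96U$. ∎

Proposition 1 alone permits of order $d$ iterations. The next proof shows that about $\sqrt d$ already determine a solution.

*Theorem 1:* On every SCN and for every placement, the algorithm with the linear solver solves the feasibility problem at all sites within

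$$T=O\big(\sqrt d\,J\lambda\log N\big)$$

sweeps. With probability at least $1-\eta$, it makes $O\big(dJ\lambda^2\log(NT)+\log(1/\eta)\big)$ releases.

*Proof:* With $M$ as in Proposition 1, set

$$q=\lceil\log_2(2/\rho)\rceil,\qquad B=\kappa\big(1+\lceil\sqrt{2M/q}\,\rceil\big),\qquad n=Bq,\qquad T=2n+\kappa.$$

Then $T$ has the stated order, and Lemma 1 bounds the releases. If the solver halts, the released constraints have no common solution in $K_0$. Assume that it does not halt.

Let $p_t$ and $\Sigma_t$ belong to state $t$. Let $\delta_t$ be the sum of the step lengths of $p$ between states $t$ and $t+1$. Because $\Sigma$ only increases,

$$\|p_t-p_{t'}\|_{\Sigma_t}\le\delta_t+\dots+\delta_{t'-1}\qquad(t<t'). \tag{6}$$

The $2n$ sums $\delta_t+\dots+\delta_{t+\kappa-1}$ with $t\le2n$ have total at most $\kappa M$. Hence at least $n$ of them are at most $r=\kappa M/n$. Let $t_1<\dots<t_n$ be the first $n$ such times, and output

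$$\bar x=\frac{\sum_{j=1}^nc_j\,p_{t_j}}{\sum_{j=1}^nc_j},\qquad c_j=2^{j/B}.$$

Every site can compute this point, and it lies in $K_0$. The choice of $B$ gives $B(B-\kappa)\ge2\kappa^2M/q$, that is,

$$B-\kappa\ge2\kappa r. \tag{7}$$

Fix a constraint $i$. Let $e^{(j)}$ and $\sigma_j$ be the values of $e_i$ and $\sigma(a_i)$ in state $t_j$. Then $1\ge\sigma_1\ge\dots\ge\sigma_n$. Call $j$ *bad* if state $t_j$ flags $i$. By Lemma 1, there are at most $\kappa$ bad indices. If $j$ is not bad, then $e^{(j)}\ge\sigma_j$.

If $j$ is bad, one of the states $t_j+1,\dots,t_j+\kappa$ does not flag $i$. The slack is nonnegative there, so (6) gives $e^{(j)}\ge-r\sigma_j$.

We claim that

$$\sum_jc_je^{(j)}\ge-B. \tag{8}$$

This is clear if no index is bad. Otherwise let $k$ maximize $c_k\sigma_k$ among bad indices. The bad indices contribute at least $-\kappa rc_k\sigma_k$ to the sum, and all other terms are nonnegative.

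- If $k\le B$, then $c_k\sigma_k\le2$, and (8) follows from (7).
- If $k>B$, at least $B-\kappa$ of the indices $k-B,\dots,k-1$ are not bad. Each has $c_j\ge c_k/2$ and $e^{(j)}\ge\sigma_j\ge\sigma_k$. By (7), they contribute at least $\kappa rc_k\sigma_k$, so the whole sum is nonnegative.

The last $B$ weights give $\sum_jc_j\ge B2^{q-1}\ge B/\rho$. Dividing (8) by this sum yields $b_i+\rho-\langle a_i,\bar x\rangle\ge-\rho$. ∎

*Corollary 1:* For $\varepsilon\in(0,1]$, all sites obtain $w$ with $\|w\|\le1$ and $\min_i\langle z_i,w\rangle\ge\mu^*-\varepsilon$ by $\lceil\log_2(2/\varepsilon)\rceil$ runs of Theorem 1 with $\rho=\varepsilon/4$.

Suppose in addition that the sites know $\zeta\in(0,\mu^*]$ such that, at the optimum $w^*$ of (1), each $\langle z_i,w^*\rangle$ equals $\mu^*$ or is at least $\mu^*+\zeta$. Take $\varepsilon=\zeta^3/20$. Then one more sweep, which releases only vectors on the margin, gives every site $w^*$ exactly.

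*Proof:* Let $K_0$ be the unit ball and bisect on $\mu\in[0,1]$, with constraints $\langle-z_i,w\rangle\le-\mu$. A run either gives a point of margin at least $\mu-\varepsilon/2$ or proves $\mu^*<\mu$. At $\mu=0$ we may use $w=0$. We end with an interval $[\mu_-,\mu_+]$ of length at most $\varepsilon/2$, where $\mu^*\le\mu_+$, and a point $w$ of margin at least $\mu_--\varepsilon/2$. This proves the first claim, and also gives $\mu_+\le\mu^*+\varepsilon$.

When $\mu^*>0$, we have $\|w^*\|=1$, and $\mu^*w^*$ is a convex combination of vectors on the margin. Thus $\mu^*\langle w^*,w\rangle\ge\mu^*-\varepsilon$, and

$$\|w-w^*\|^2\le2\varepsilon/\zeta<(\zeta/3)^2.$$

Release the vectors with $\langle z_i,w\rangle\le\mu_++\zeta/3$. These are exactly the vectors on the margin, and their SVM is $w^*$. ∎

For the soft margin, the SVM solutions themselves move slowly enough.

*Theorem 2:* Let $\varepsilon\in(0,1]$, and use the kernel solver with $\tau=\varepsilon/8$. On every SCN and for every placement, all sites obtain $w$ with $P(w)\le(1+\varepsilon)F^*$ within

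$$T_0=O\Big(\big(1+(\gamma N_{SV}/\varepsilon^2)^{1/3}\big)\log N\Big)$$

sweeps. With probability at least $1-\eta$, the number of releases is

$$O\big(N_{SV}(\gamma/\varepsilon^2+1/\varepsilon)\log(NT_0)+\log(1/\eta)\big).$$

The sites need not know $N_{SV}$.

*Proof:* Let $C\subseteq C'$ have minimizers $w$ and $w'$. Strong convexity of $P_C$ gives

$$F(C')-F(C)\ge\tfrac12\|w'-w\|^2+\gamma\sum_{i\in C'\setminus C}v_i(w')_+. \tag{9}$$

An update therefore raises $F$ by at least

$$\min_{x\ge0}\{x^2/2+\gamma(\tau-x)_+\}\ge\tau\min\{\tau,\gamma\}/2.$$

Since $F\le\gamma N_{SV}$, there are at most $2N_{SV}\max\{\gamma/\tau^2,1/\tau\}$ updates.

Let $C_t$, $w_t$ and $F_t$ belong to state $t$. Stop at the first $T=2n+\kappa$, with $n\ge1$, for which $n^3\ge2\kappa^3F_T/\tau^2$. This happens within $T_0$ sweeps, and Lemma 1 bounds the releases.

The differences $F_{t+\kappa}-F_t$ with $t\le2n$ sum to at most $\kappa F_T$. Select the first $n$ times at which this difference is at most $\kappa F_T/n$. Put $r=\sqrt{2\kappa F_T/n}$. The stopping rule gives $\kappa r/n\le\tau$. For a selected $t$, (9) gives $\|w_{t'}-w_t\|\le r$ whenever $t\le t'\le t+\kappa$.

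For a selected $t$, define

$$\ell_{i,t}=\begin{cases}v_i(w_t)_+,&i\in C_t,\\ v_i(w_{t+\kappa})_+,&i\in C_{t+\kappa}\setminus C_t,\\0,&\text{otherwise.}\end{cases}$$

By (9),

$$\tfrac12\|w_t\|^2+\gamma\sum_i\ell_{i,t}\le F_{t+\kappa}\le F^*. \tag{10}$$

We also have

$$v_i(w_t)\le\ell_{i,t}+\tau+r\,\mathbf 1[\text{state }t\text{ flags }i]. \tag{11}$$

This is immediate if $i$ is not flagged. If it is flagged and lies in $C_{t+\kappa}$, compare $w_t$ with $w_{t+\kappa}$. Otherwise Lemma 1 gives $t'\in(t,t+\kappa]$ with $v_i(w_{t'})\le\tau$, and we compare with $w_{t'}$.

Let $\bar w$ and $\bar\ell_i$ be the averages over the selected times. At most $\kappa$ states flag $i$, so (11) gives $v_i(\bar w)\le\bar\ell_i+2\tau$. Output $w=\bar w/(1-2\tau)$. Then $v_i(w)\le\bar\ell_i/(1-2\tau)$. By (10) and convexity,

$$P(w)\le(1-2\tau)^{-2}F^*\le(1+\varepsilon)F^*.\qquad∎$$

## IV. ALGORITHM IMPLEMENTATION

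### A. Computing the Center

The kernel solver needs only ordinary SVM solves. The linear solver needs an approximate Steiner point, which can be sampled if the sites share random coins.

Take $p$ to be the average of the maximizers of $\langle g,x\rangle$ over $K$ for $m$ fresh draws of $g$. Then $p\in K$ and $\mathbb E\|p-s\|_\Sigma^2\le\Lambda^2/m$, with $\Lambda=43dJ\lambda$ as in Lemma 3. At most $2M+1$ centers are needed. With $m=\lceil64\Lambda^2(2M+1)/\eta\rceil$, all are accurate with probability at least $1-\eta$.

If the solver is aborted after $M$ updates, Lemma 1 applies conditionally on the shared coins. Thus, at an additional failure probability $\eta$, polynomially many linear maximizations over $K$ suffice. We have not tried to make this efficient.

### B. Network Configuration

Our round bounds depend on the network only through $D$. In Theorem 2, both this factor and the cube root are necessary. We use the following result of Nisan and Wigderson [19].

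Alice and Bob hold maps $\pi_A,\pi_B:[n]\to[n]$. Put $\pi_t=\pi_A$ for odd $t$ and $\pi_t=\pi_B$ for even $t$. Let $j_0=1$ and $j_t=\pi_t(j_{t-1})$. A randomized protocol with fewer than $k$ messages that computes the parity of $j_k$ with error at most $1/3$ must send $\Omega(n/k^2-k\log n)$ bits. Pointer chasing was used for network lower bounds in [20].

*Theorem 3:* Fix an SCN with $L$ sites and diameter exactly $D$, and integers $k\ge3$ and $Q\ge1$. There is a family of training sets with $\gamma=1$, $N_{SV}=O(k^3)$ and $N$ polynomial in $k,Q,L$ that has the following property. Suppose a protocol sends at most $Q$ bits on each link and, on every member of the family, gives all sites $w$ with $P(w)\le2F^*$ with probability at least $2/3$. Then its worst-case number of rounds exceeds $D\lfloor(k-1)/2\rfloor$.

*Proof:* Put $H=8(k+1)$ and $R=H\sqrt{k+1}$. Take orthonormal vectors $o$ and $o_{t,j}$, for $0\le t\le k$ and $j\in[n]$. The training set has $52R^2$ copies of each of the following vectors, all of norm at most one:

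- the *anchor* $o/R$ and the *start* $o_{0,1}/H$;
- the *links* $o/R+(o_{t,\pi_t(j)}-o_{t-1,j})/2$, for $1\le t\le k$ and all $j$;
- the *sinks* $o/R-o_{k,j}/2$, for odd $j$.

Write $w_o$ and $w_{t,j}$ for the coordinates of $w$. Call $(t,j_t)$, $0\le t\le k$, the *path*.

We first bound $F^*$ and $N_{SV}$. Consider the constraints $\langle z,w\rangle\ge1$ for the anchor, the start, the links on the path, and the sink at $j_k$ if there is one. Let $w^\circ$ be their solution of least norm. It vanishes at the nodes off the path. It is nonnegative, because $w^\circ_o\ge R$ and taking positive parts then preserves these constraints. Hence it satisfies all other links and sinks.

If $j_k$ is even, the choice $w_o=R$, $w_{t,j_t}=H$ is feasible, so $\|w^\circ\|^2\le2R^2$. In either case the choice $w_o=5R$, $w_{t,j_t}=8(k+1-t)$ is feasible, so $\|w^\circ\|^2\le26R^2$.

The multipliers of $w^\circ$ involve at most $k+3$ distinct vectors and sum to $\|w^\circ\|^2$. They can be spread over copies with each $\alpha_i\le1$. Thus $w^\circ$ also solves the soft-margin problem, and

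$$F^*=\|w^\circ\|^2/2\le13R^2,\qquad N_{SV}\le26R^2+k+3=O(k^3).$$

Now let $P(w)\le2F^*$. If $j_k$ is even, then $\|w\|\le2R$. In either case the number of copies forces $\langle z,w\rangle\ge1/2$ for every training vector. If $j_k$ is odd, then $w_{0,1}\ge4(k+1)$, and summing the path links and the sink gives

$$(k+1)w_o/R-w_{0,1}/2\ge(k+1)/2.$$

Hence $\|w\|\ge5R/2$. So $w$ reveals the parity of $j_k$.

Choose sites $a$ and $b$ whose directed distance from $a$ to $b$ is $D$. Put the links with even $t$ at $b$, and all other vectors at $a$. Divide time into blocks of $D$ rounds.

The messages that $b$ sends in a block do not depend on those that $a$ sends in the same block. Bob can therefore compute them from the earlier blocks and pass them to Alice. She computes the messages of $a$ for that block and passes them back. Both simulate the empty sites with public coins. Alice appends the answer to her last message.

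A protocol with at most $D\lfloor(k-1)/2\rfloor$ rounds thus gives a two-party protocol with fewer than $k$ messages. Its length is bounded by a fixed polynomial in $k,Q,L$, independently of $n$. A sufficiently large polynomial $n$ contradicts [19]. ∎

### C. Streaming Implementation

One iteration can be performed in one pass over the data. It suffices to retain the released vectors and the history of updates. These determine all past states, so the counter of an arriving vector can be recomputed. The bounds on sweeps and releases become bounds on passes and retained vectors. Here we count the memory kept from one item to the next, and not the workspace used to process an item.

## V. PERFORMANCE COMPARISON

Table I compares worst-case bounds for the linear problem, without logarithmic factors. The last three rows depend logarithmically on the accuracy.

**TABLE I: Iterations and Messages in Dimension $d$**

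| Method | Iterations | Messages |
|---|---|---|
| Clarkson type [4]–[6] | $d$ | at least $d^2$ training vectors |
| Cutting planes [6], [7] | $d$ | $d$ training vectors |
| Interior point [8], [9] | $\sqrt d$ | sampled vectors, and dense aggregates in every iteration |
| Theorem 1 | $\sqrt d$ | $d$ training vectors |

For dense data and unrestricted messages, we claim no saving in bits over [9]. For sparse data, sending only training vectors is a substantial saving, as the following special case shows.

*Corollary 2:* Let the edges of an $n$-vertex bipartite graph be divided between two parties. They can find a maximum matching in $\tilde O(\sqrt n)$ rounds, sending $\tilde O(n)$ bits with probability at least $1-1/n$. With the same probability, $\tilde O(\sqrt n)$ passes and $\tilde O(n)$ bits of memory suffice in a stream, with memory counted as in Section IV-C.

*Proof:* For an integer $k\ge0$, put

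$$K_0=\Big\{y/\sqrt n:\ y\in[0,1]^n,\ \sum_vy_v\le k\Big\},\qquad \rho=1/(2n^2).$$

Each edge $uv$ gives the constraint $-(x_u+x_v)/\sqrt2\le-1/\sqrt{2n}$. Apply Theorem 1 with $p=s$.

If it returns a point, then $y_u+y_v\ge1-2\rho\sqrt{2n}>1-2/n$ on every edge. Since a matching has at most $n/2$ edges, there is none of size $k+1$.

Otherwise the released edges have no vertex cover of size $k$. By König's theorem, they contain a matching of size $k+1$.

Bisection on $k$ finishes the proof, since an edge takes $O(\log n)$ bits. ∎

The protocols of [7] and [21] achieve $\tilde O(n)$ bits by sending edges sequentially, in $\tilde O(n)$ rounds. The best pass bound with $\tilde O(n)$ memory that we know of is $n^{3/4+o(1)}$ [22], obtained under a stricter accounting of workspace than ours.

## VI. CONCLUSION AND FUTURE RESEARCH

On a synchronous SCN with known bounds on $D$ and $N$, an exchange of training vectors can be both fast and light, whatever the placement of the data.

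- For the linear hard-margin SVM, high accuracy takes $\tilde O(\sqrt d)$ sweeps and, with high probability, $\tilde O(d)$ vectors per link.
- For a bounded kernel with fixed $\gamma$ and fixed relative accuracy, the traffic is nearly proportional to the number of SVs with high probability, and the number of sweeps is about its cube root.
- At $\gamma=1$ and approximation factor two, no topology and no protocol with polynomial communication improves on $DN_{SV}^{1/3}$ rounds in the worst case.

The results have limits. They concern our forwarding rule and not the original rule of [1]. The exact solution in Corollary 1 needs the gap $\zeta$, and we do not know whether $\tilde O(d)$ vectors suffice for exact training without it. We have not proved that $\sqrt d$ is optimal, and we report no experiments. A cheap center with the movement bound of Proposition 1 would be the natural next step toward a practical method.
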